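\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{times,cite,amsmath,amssymb,algorithmic,algorithm}

\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\textbf{#1.}\ }{\hfill$\blacksquare$\par\smallskip}

\begin{document}
\title{Paths to the Core in Regular NTU Markets Whose Submarkets Have Cores, with Application to Blind Coalition Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study coalition formation with nontransferable utility (NTU). The family of admissible coalitions is arbitrary, and a coalition dissolves when a member leaves. Call a market regular if its feasible payoff sets are closed and non-levelled. We prove that if every submarket of a regular market has a nonempty core, then finitely many Pareto efficient blocking moves lead from any outcome to the core. For a superadditive regular market, a nonempty core of the whole market is enough. No convexity is assumed. Thus, among regular markets, every family of coalitions that guarantees a core also guarantees a path to it. We then extend the blind matching algorithm of Hamza and Shamma from pairs to coalitions. It reaches the $\epsilon$-core with probability one, provided that every submarket has a core outcome paying its matched agents positive amounts, $\epsilon$ is small enough, and negotiation has full support. One bit of feedback per round suffices. We apply the results to balanced games, exchange economies and relay clusters in cognitive radio networks, and give counterexamples that delimit them.
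\end{abstract}

\section{Introduction}

A coalitional game with nontransferable utility (NTU) lists the payoff vectors that each group of agents can secure by itself. Exchange economies, matching markets with nonlinear utilities and cooperative wireless networks all have this form. The basic solution concept is the core, the set of outcomes on which no group can improve. Scarf's theorem \cite{scarf} and its descendants \cite{kw,low,bgv} show that the core is nonempty in large classes of such games. They do not say whether agents who keep leaving for better offers can ever arrive there.

Hamza and Shamma \cite{hs} answered this question for two-sided markets. In their blind matching algorithm (BLMA), two agents match when both can raise their aspiration levels by $\epsilon$, and unsuccessful singles lower theirs. The algorithm converges however nonlinear the utilities are. The proof follows a chain of displacements along which one side of the market only gains, so it depends on there being two sides. For larger coalitions, general results are known when utility is transferable \cite{ss,kl,hamed}. They rest on comparing sums of payoffs, which have no meaning in an NTU game.

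In this paper we show that neither two sides nor sums are needed. Theorem~\ref{thm:exact} concerns regular markets, in which feasible sets are closed and a concession by one member of a coalition can be turned into some gain, however small, for all the others. If every submarket has a core outcome, then the core can be reached from every outcome by finitely many blocking moves, each efficient for the coalition that makes it. For regular markets, any existence theorem whose hypotheses pass to submarkets thereby becomes a theorem on paths to stability.

Theorem~\ref{thm:blind} is the corresponding result for a blind algorithm in which every participant in a deal gains at least $\epsilon$. It assumes that $\epsilon$ is small and that each submarket has a core outcome with positive payoffs for matched agents. Convergence then holds with probability one if negotiation can produce any feasible deal. When those core outcomes are also strict, only deals on the boundary of the feasible set are needed.

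The main difficulty is that an efficient deal must give its surplus to someone, and that agent may then refuse the deals that lead to the core. We take a path along which everyone who can lose a coalition does so. We then replay it, giving each surplus to agents who will later be abandoned. This erases the payoffs inherited from the past, after which a core outcome can be assembled directly.

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:main} gives the model, the two theorems and their proofs. Sections~\ref{sec:bal} and~\ref{sec:radio} apply them to balanced markets and to cognitive radio networks. Section~\ref{sec:ex} contains counterexamples, and Section~\ref{sec:conc} concludes.

\section{Related Literature}\label{sec:lit}

\subsection{Related Work on Paths to Stability}

Roth and Vande Vate \cite{rvv} showed that a stable marriage can be reached from any matching by satisfying blocking pairs. The same holds for solvable roommate problems with strict preferences \cite{dmx} and for matching with payments whenever a stable outcome exists \cite{cfy,biro}. Bando and Kawasaki \cite{bk} treated two-sided assignment without quasilinear utility. All of these results concern pairs.

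With transferable utility, Sengupta and Sengupta \cite{ss} showed that a nonempty core is accessible by successive blocks. K\'oczy and Lauwers \cite{kl} proved this for the coalition structure core, and B\'eal, R\'emila and Solal \cite{brs} gave a quadratic bound on the number of blocks. We borrow from \cite{kl,biro} the device of keeping payoffs below a chosen core outcome. Section~\ref{sec:ex} shows that in NTU markets a nonempty core need not be accessible.

The closest NTU result is Green's \cite{green}. He proved that a random recontracting process converges in exchange economies with a nondegenerate core. In that setting every group may form and disjoint groups can always merge. The superadditive case of Theorem~\ref{thm:exact} is in the same spirit, and needs neither convexity nor a nondegenerate core. The main case allows coalitions that cannot merge. To our knowledge, no general accessibility theorem was known there. For ordinal coalition formation, Bonifacio, Inarra and Neme \cite{bin} characterize the absorbing sets of the blocking dynamics and show that cycles can coexist with stable outcomes. Like them, we follow the convention of \cite{hk} that an abandoned coalition breaks into single agents.

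\subsection{Aspiration Dynamics with Limited Information}

Nax and Pradelski \cite{np} proved that aspiration adjustment converges in the assignment game. Hamza and Shamma \cite{hs} extended this to two-sided NTU markets and applied it to spectrum sharing. Our agreement functions and the form of our algorithm come from their paper. Hamed and Shamma \cite{hamed} gave aspiration dynamics for general coalitions with transferable utility. Theorem~\ref{thm:blind} treats general coalitions and nontransferable utility together. For pairs, the theorem of \cite{hs} needs no condition on how gains are divided. We show that some such condition is unavoidable for larger coalitions.

\section{Context-free Coalition Formation}\label{sec:main}

\subsection{Setup}

Let $N=\{1,\dots,n\}$ be the set of agents and $\E$ a family of nonempty subsets of $N$, the admissible coalitions. We write $a_S$ for the restriction of a vector $a$ to $S$, and $\one$ for a vector of ones. Vector inequalities are coordinatewise.

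\begin{definition}\textit{An \textbf{agreement function} for $S\in\E$ is a mapping $\A_S:\mathbb{R}_+^S\to\{0,1\}$ such that
\begin{enumerate}
\item if $\A_S(y)=1$ and $0\le y'\le y$, then $\A_S(y')=1$;
\item for some $\gamma>0$, $\A_S(y)=0$ whenever a coordinate of $y$ is at least $\gamma$.
\end{enumerate}
A \textbf{market} consists of one agreement function for each $S\in\E$. Its \textbf{submarket} on $R\subseteq N$ keeps the agents of $R$ and the coalitions contained in $R$.}
\end{definition}

We use one $\gamma$ for all coalitions, and write $V(S)=\{y:\A_S(y)=1\}$ for the feasible set of $S$.

\begin{definition}\textit{An \textbf{outcome} $(\pi,a)$ consists of a set $\pi\subseteq\E$ of disjoint coalitions and a vector $a\in\mathbb{R}_+^N$, with $a_S\in V(S)$ for $S\in\pi$ and $a_j=0$ for every agent not covered by $\pi$. It is an \textbf{$\epsilon$-core outcome} if
$$\A_S(a_S+\epsilon\one)=0\quad\text{for all }S\in\E,$$
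and a \textbf{core outcome} if this holds for every $\epsilon>0$.}
\end{definition}

Agents covered by $\pi$ are \emph{matched}, and the others are \emph{single}. When $\E$ consists of the pairs across a two-sided market, $\epsilon$-core outcomes are the $\epsilon$-pairwise stable solutions of \cite{hs}.

\begin{definition}\textit{A market is \textbf{regular} if every $V(S)$ is closed and non-levelled. The latter means that whenever $y\in V(S)$, $0\le y'\le y$ and $y'\ne y$, there is a $\theta>0$ with $y'+\theta\one\in V(S)$. A market is \textbf{superadditive} if $S\cup T\in\E$ and $V(S)\times V(T)\subseteq V(S\cup T)$ for all disjoint $S,T\in\E$.}
\end{definition}

Transferable utility, where $V(S)=\{y\ge0:\sum_j y_j\le w_S\}$, is a regular case. Regularity also allows nonconvex sets and arbitrarily poor rates of exchange between members. In a regular market, $y\in V(S)$ is Pareto efficient in $V(S)$ exactly when $y+\theta\one\notin V(S)$ for all $\theta>0$.

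\subsection{Recontracting and the Blind Algorithm}

An \emph{efficient block} of an outcome $(\pi,a)$ is a pair $(S,y)$ such that $y$ is Pareto efficient in $V(S)$, $y\ge a_S$ and $y\ne a_S$. When it is carried out, $S$ forms with payoffs $y$. The coalitions that meet $S$ dissolve, and their members outside $S$ become single with payoff zero. Nobody else is affected. In a regular market, the core outcomes are exactly those with no efficient block.

\begin{theorem}\label{thm:exact}\textit{Consider a regular market, and suppose that either
\begin{enumerate}
\item[(i)] every submarket has a core outcome, or
\item[(ii)] the market is superadditive and has a core outcome.
\end{enumerate}
Then from every outcome a finite sequence of efficient blocks leads to a core outcome.}
\end{theorem}

Consequently, in a regular market the core is accessible in every submarket if and only if it is nonempty in every submarket.

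Algorithm~\ref{alg} is a blind version of this process. The vector $a$ now records aspiration levels, which lie on the grid $\delta\mathbb{Z}$. Abandoned agents keep their aspirations and lower them gradually. As in the radio realizations of BLMA \cite{hs}, any failed negotiation counts as a disagreement. For the algorithm we assume that each agent belongs to some admissible coalition.

\begin{algorithm}
\caption{Blind coalition formation}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\delta>0$ and $\epsilon$ a positive integer multiple of $\delta$.
\STATE Initialize $\pi=\emptyset$ and any $a\in(\delta\mathbb{Z}\cap[0,\gamma])^N$.
\LOOP
\STATE Activate $S\in\E$ uniformly at random.
\STATE The members of $S$ negotiate. They fail, or they find a grid vector $y\ge a_S+\epsilon\one$ with $\A_S(y)=1$.
\IF{they find $y$}
\STATE $\pi\leftarrow\{P\in\pi:P\cap S=\emptyset\}\cup\{S\}$ and $a_S\leftarrow y$
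\ELSE
\STATE $a_j\leftarrow\max(a_j-\delta,0)$ for every single $j\in S$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The negotiation \emph{supports} a class of feasible grid vectors if there is an $\eta>0$ with the following property. Given the history and the activated coalition $S$, failure has probability at least $\eta$, and so does each $y\ge a_S+\epsilon\one$ in the class. It has \emph{full support} if it supports all feasible grid vectors. For example, each member $j$ may independently demand a uniformly random grid point of $[a_j+\epsilon,\gamma+\epsilon]$, and learn only whether the demands are jointly feasible. This protocol has full support and uses one bit of feedback.

A grid vector $y\in V(S)$ is \emph{$\delta$-efficient} if $y+\delta\one\notin V(S)$. For $c>0$, a core outcome $(\rho,z)$ is \emph{$c$-positive} if $z_j\ge c$ for every matched agent $j$. It is \emph{$c$-strict} if, in addition, $z_S-c\one\notin V(S)$ for every admissible $S\notin\rho$ that consists of matched agents.

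\begin{theorem}\label{thm:blind}\textit{There is a number $m(n)$, depending only on $n$, with the following property. Consider any market, regular or not. Let $\epsilon\le c/m(n)$, and suppose that either
\begin{enumerate}
\item[(a)] every submarket has a $c$-positive core outcome and the negotiation has full support, or
\item[(b)] every submarket has a $c$-strict core outcome and the negotiation supports the $\delta$-efficient vectors.
\end{enumerate}
Then, with probability one, Algorithm~\ref{alg} reaches an $\epsilon$-core outcome in finitely many rounds and stays there.}
\end{theorem}

The proof gives a very large value, $m(n)=2^{2^{O(n\log n)}}$. For markets with finite menus, Proposition~\ref{prop:menu} reduces it to $2n+2$ in case (a).

\subsection{Proof}

We treat three settings together. Each specifies a meaning of blocking and a class of \emph{permitted} vectors in $V(S)$.
\begin{itemize}
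\item In the \emph{exact setting}, used for Theorem~\ref{thm:exact}, we put $\epsilon=0$. The permitted vectors are the Pareto efficient ones, and $S$ \emph{blocks} $a$ if $a_S+\theta\one\in V(S)$ for some $\theta>0$.
\item In \emph{settings (a) and (b)}, used for Theorem~\ref{thm:blind}, payoffs lie on the grid and $S$ \emph{blocks} $a$ if $a_S+\epsilon\one\in V(S)$. All feasible grid vectors are permitted in (a), and the $\delta$-efficient ones in (b).
\end{itemize}
A \emph{deal} $(S,y)$ is available at $(\pi,a)$ if $S$ blocks $a$, $y$ is permitted and $y\ge a_S+\epsilon\one$. It is carried out like an efficient block, so abandoned agents drop to zero at once. In the exact setting, deals are precisely the efficient blocks. A \emph{path} is a finite, possibly empty, sequence of deals, and reachability refers to paths. Two properties hold in all three settings.
\begin{itemize}
\item[(M)] A deal remains available if the current payoffs of its members are lowered.
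\item[(R)] If $S$ blocks $a$ and $i\in S$, some available deal $(S,y)$ has $y_j=a_j+\epsilon$ for all $j\in S\setminus\{i\}$.
\end{itemize}
Property (M) is immediate. For (R), fix the other coordinates and take the largest feasible $y_i$, on the grid or by closedness. We say that this deal \emph{gives the surplus to $i$}.

For an outcome $x$, let $R(x)$ be the set of agents who are single in some outcome reachable from $x$. A \emph{sweep} from $x$ is a path along which every agent of $R(x)$ is single at some time, possibly at the start. Call $x$ \textbf{reduced} if
\begin{itemize}
\item[(S1)] no outcome reachable from $x$ has fewer coalitions than $x$;
\item[(S2)] $R(x')=R(x)$ for every $x'$ reachable from $x$;
\item[(S3)] every coalition of $x$ that meets $R(x)$ has a permitted payoff vector.
\end{itemize}
Under (S2) a sweep exists, since the agents of $R(x)$ can be made single one after another.

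\begin{claim}\label{c:reduced}\textit{A reduced outcome is reachable from every outcome.}\end{claim}
\begin{pf}
The set $R(\cdot)$ can only shrink along a path, so we can reach an outcome satisfying (S2). Follow a sweep from it. From then on, every coalition that meets $R(\cdot)$ has been formed by a deal. Hence (S2) and (S3) hold at all outcomes reachable from the end of the sweep. Choose one with the fewest coalitions.
\end{pf}

In Claims~\ref{c:sweep}--\ref{c:short}, $x$ is a reduced outcome and $R=R(x)$. We often name a deal by its coalition.

\begin{claim}\label{c:sweep}\textit{There is a sweep from $x$ in which every deal meets exactly one standing coalition, and which has the following property. If a deal $T$ contains the standing coalition $P$ that it meets, then there is a next deal, and it meets $T$ and is disjoint from $P$.}\end{claim}
\begin{pf}
Take a shortest sweep. Suppose that one of its deals involves only single agents, and delete that deal. By induction, each later outcome consists of some of the coalitions of the corresponding original outcome, with the same payoffs. The later deals therefore remain available by (M), and whoever was single still is. This gives a shorter sweep, so there is no such deal. The number of coalitions thus never rises. By (S1), every deal meets exactly one standing coalition.

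Call a deal $T$ \emph{nested} if it contains the standing coalition $P$ that it meets. A nested deal makes nobody single. Let its \emph{successor} $Q$ be the first later deal that meets $T$, if there is one. The deals in between are disjoint from $T$. They do not depend on whether $T$ has formed, and they do not affect its members.

If $T$ has no successor, deleting $T$ gives a shorter sweep. The same is true if $Q$ meets $P$. In that case $Q$ remains available by (M), dissolves $P$ instead of $T$, and produces the same outcome. Hence $Q$ exists and $Q\cap P=\emptyset$. In particular $Q$ is not nested. Different nested deals have different successors, because a deal meets only one standing coalition. Postponing each nested deal until just before its successor gives the required sweep.
\end{pf}

We next record what agents would receive along such a sweep if they took only the minimum raise. A \emph{position} $(\pi,v)$ consists of a set of disjoint coalitions and a vector of \emph{levels} $v\in\mathbb{R}_+^N$ that vanishes on single agents. A \emph{move} replaces some $P\in\pi$ by a coalition $Q\in\E$ that is disjoint from the other members of $\pi$. There are two kinds of move, and each defines a vector $u\in\mathbb{R}_+^Q$.
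\begin{itemize}
\item \textit{Slide.} Here $Q$ meets $P$ but does not contain it. Put $u=v_Q$.
\item \textit{Bridge.} Here $Q\cap P=\emptyset$. There must be a coalition $T\supseteq P$ that meets $Q$ and no member of $\pi$ other than $P$. There must also be a permitted $w\in V(P)$, with $w\ge v_P$, such that $T$ blocks the vector equal to $w$ on $P$ and to zero on $T\setminus P$. Put $u_j=\epsilon$ on $Q\cap T$ and $u_j=0$ on $Q\setminus T$.
\end{itemize}
In both cases we require that $Q$ block $u$. The levels on $Q$ become $u+\epsilon\one$. The agents of $P\setminus Q$ are \emph{released} and get level zero. Other levels do not change.

Every move releases someone, and raises each remaining level by $0$, $\epsilon$ or $2\epsilon$. A sequence of moves that is legal from $(\pi,v)$ is also legal from $(\pi,v')$ if $v'\le v$, because all requirements and updates are monotone. A \textbf{plan} is a finite sequence of moves starting at $x$. It is \textbf{complete} if each agent of $R$ is single in at least one of its positions.

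\begin{claim}\label{c:plan}\textit{A complete plan exists.}\end{claim}
\begin{pf}
In the sweep of Claim~\ref{c:sweep}, read each nested deal together with its successor as a bridge, and every other deal as a slide. We check by induction that these moves are legal and that levels never exceed actual payoffs.

For a bridge, let $w$ be the actual payoff vector of $P$. It is permitted if $P$ was formed by a deal. Otherwise it is permitted by (S3), since all members of $P$ become single. We have $w\ge v_P$ by induction, and $T$ blocks the required vector because the deal $T$ takes place.

For either kind of move, the actual payoffs on $Q$ just before it forms are at least $u$. So $Q$ blocks $u$, and the payoffs on $Q$ afterwards are at least $u+\epsilon\one$.
\end{pf}

Levels need not be permitted payoffs. The next claim shows that a plan can nevertheless be carried out, with a free choice of the final payoffs. Let a plan end at $(\pi^*,v^*)$. Call $Q\in\pi^*$ \emph{new} if it was placed by a move. Every new $Q$ blocks $v^*_Q-\epsilon\one$. If the plan is complete, every coalition of $\pi^*$ that meets $R$ is new.

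\begin{claim}\label{c:replay}\textit{For each new $Q$, choose any permitted $y^Q\ge v^*_Q$. Consider the outcome with coalitions $\pi^*$, payoffs $y^Q$ on the new coalitions, and the payoffs of $x$ on the other coalitions. It is reachable from $x$.}\end{claim}
\begin{pf}
Carry out the moves in order. When a move places $Q$ with levels $u+\epsilon\one$, choose its actual payoffs according to the move that will replace it.
\begin{enumerate}
\item If that move is a slide to $Q'$, give the surplus to an agent of $Q\setminus Q'$.
\item If it is a bridge with vector $w$, pay $w$.
\item If $Q$ is never replaced, pay $y^Q$.
\end{enumerate}
We show by induction that the actual payoffs on $Q$ equal $u$ just before it forms. This makes the prescribed deal available. Indeed $Q$ blocks $u$, rule 1 uses (R), and the vectors in rules 2 and 3 are permitted and at least $u+\epsilon\one$.

Suppose that $Q$ replaces $P$ by a slide. Either $P$ has stood since $x$, or it was paid by rule 1 with the surplus going outside $Q$. In both cases, payoffs equal levels on $P\cap Q$. The other members of $Q$ are single. So the payoffs on $Q$ equal $u$.

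Suppose that $Q$ replaces $P$ by a bridge with coalition $T$ and vector $w$. Either $P$ has stood since $x$ and has payoffs $v_P\le w$, or it was paid $w$ by rule 2. So $T$ blocks the actual payoffs. Form $T$ and give the surplus to a member of $P$. Since $Q\cap P=\emptyset$, the agents of $Q\cap T$ now have $\epsilon$, and the rest of $Q$ is single. Again the payoffs on $Q$ equal $u$.
\end{pf}

By (R), vectors $y^Q$ as in the claim always exist. Hence every coalition placed by a plan can be formed by a deal, and a plan releases only agents of $R$.

\begin{pf}[Proof of Theorem~\ref{thm:exact}]
Work in the exact setting. By Claim~\ref{c:reduced}, we may start from a reduced outcome $x=(\pi,a)$. Put $R=R(x)$ and $D=N\setminus R$. Since $\epsilon=0$, a complete plan ends with $v^*=0$ on $R$ and $v^*=a$ on $D$.

\emph{Step 1: We can reach a reduced outcome after which no deal can involve $D$.} Let $X$ be the set of outcomes reachable from $x$ that have $|\pi|$ coalitions and in which each coalition $P$ meeting $D$ satisfies two conditions:
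\begin{itemize}
\item its members in $R$ receive zero;
\item each $j\in P\cap D$ receives $a_j$, with at most one exception, and if there is an exception then the payoff vector of $P$ is Pareto efficient.
\end{itemize}
The set $X$ is nonempty. To see this, apply Claim~\ref{c:replay} to a complete plan, and let each new coalition that meets $D$ give its surplus to an agent of $D$. Every outcome in $X$ is reduced. A Pareto efficient vector is determined by all but one of its coordinates, so the total payoff of $D$ takes finitely many values on $X$. Let $x'\in X$ maximize it.

Suppose that some path from $x'$ ends with a deal $S$ that meets $D$, and take a shortest such path. By the deletion argument of Claim~\ref{c:sweep}, no earlier deal involves only single agents. Neither does $S$, since agents of $D$ are always matched. By (S1), every deal on the path meets exactly one standing coalition.

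The earlier deals avoid $D$. They cannot dissolve a coalition meeting $D$, as this would make an agent of $D$ single. So the coalition $P$ met by $S$ is unchanged since $x'$, and $S\cap D=P\cap D$. The members of $S\cap R$ have payoff zero. Let $S$ give the surplus to the exceptional member of $P\cap D$, or to any member of $P\cap D$ if there is no exception. The result lies in $X$ and pays $D$ strictly more, a contradiction.

\emph{Step 2: We reach the core.} Replace $x$ by $x'$. No coalition meeting $D$ blocks any reachable outcome. The standing coalitions that meet $D$ are never dissolved, so they lie inside $D$.

Assume (i), and let $(\rho,z)$ be a core outcome of the submarket on $R$. Take a complete plan. Each new coalition $Q$ lies in $R$, has $v^*_Q=0$, and blocks the zero vector. Let $t$ be the largest number in $[0,1]$ with $tz_Q\in V(Q)$. Then $tz_Q$ is Pareto efficient. This follows from the maximality of $t$ if $t<1$, and from the fact that $Q$ does not block $z$ if $t=1$. Claim~\ref{c:replay} with $y^Q=tz_Q$ gives a reachable outcome whose payoffs on $R$ are at most $z$.

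While some $S\in\rho$ has payoffs different from $z_S$, carry out $(S,z_S)$. This is an efficient block, since $z_S\in V(S)$ and $S$ does not block $z$. It keeps payoffs at most $z$. The members of $\rho$ are disjoint, so each is formed at most once. At the end, the payoffs on $R$ equal $z$. Now no coalition inside $R$ blocks, and neither does any coalition meeting $D$. This is a core outcome.

Assume (ii). If $D=\emptyset$, the argument just given uses only a core outcome of the whole market. Otherwise let $P\subseteq D$ be a coalition of $x$. A coalition $T$ blocking $x$ would lie in $R$. By superadditivity and non-levelness, $P\cup T$ would then block too, which Step 1 excludes. So $x$ is already a core outcome.
\end{pf}

When $\epsilon>0$, the minimum raises accumulate along a plan. We therefore need a bound on its length that does not depend on $\epsilon$. Define
$$L_0=0,\qquad L_r=L_{r-1}+(n+1)^n(2L_{r-1}+1)^r,\qquad m(n)=2L_n+2.$$

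\begin{claim}\label{c:short}\textit{A shortest complete plan has at most $L_n$ moves. Its final levels on $R$ are at most $2L_n\epsilon$.}\end{claim}
\begin{pf}
We show by induction on $r$ that a run of consecutive moves releasing at most $r$ distinct agents has length at most $L_r$. This holds for $r=0$, because every move releases someone. For the inductive step, consider a run whose set $J$ of released agents has size $r$, and suppose that it is longer than $L_r$.

Any $L_{r-1}+1$ consecutive moves of the run release all of $J$. So after its $t$-th move, for any $t>L_{r-1}$, each level on $J$ lies in $\{0,\epsilon,\dots,2L_{r-1}\epsilon\}$. There are at most $(n+1)^n$ sets of disjoint coalitions. Hence two such times $s<t$ have the same coalitions and the same levels on $J$. Levels outside $J$ do not fall during the run, so $v(s)\le v(t)$.

Delete moves $s+1,\dots,t$. The rest of the plan remains legal by monotonicity. It also remains complete. Every agent of $J$ was released by time $s$, and an agent outside $J$ who was single between $s$ and $t$ was already single at $s$. This contradicts minimality and completes the induction.

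Finally, each agent of $R$ has level zero at some position, and a move adds at most $2\epsilon$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:blind}]
Work in setting (a) or (b), according to the hypothesis. We first show that an $\epsilon$-core outcome is reachable from every grid outcome.

There are finitely many grid outcomes. So we can reach a \emph{recurrent} one, meaning an outcome $x$ that is reachable from every outcome reachable from $x$. Recurrence is inherited along paths, so by Claim~\ref{c:reduced} we may take $x$ to be reduced. Put $R=R(x)$ and $D=N\setminus R$. Payoffs on $D$ never fall, and a deal raises its members' payoffs. By recurrence, no coalition meeting $D$ blocks any outcome reachable from $x$. As before, standing coalitions that meet $D$ lie inside $D$.

Let $(\rho,z)$ be the core outcome that the hypothesis provides for $R$, and let $M$ be its set of matched agents. Let $\underline z$ be $z$ rounded down to the grid. For $S\in\rho$, choose a $\delta$-efficient $\hat z_S\ge\underline z_S$, and put $\hat z=0$ on $R\setminus M$. For a shortest complete plan, Claim~\ref{c:short} gives
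\begin{equation}\label{eq:low}
v^*_j\le c-2\epsilon\le z_j-2\epsilon\le\underline z_j-\epsilon\qquad(j\in M).
\end{equation}
For a new $Q\in\rho$, take $y^Q=\hat z_Q$. For a new $Q\notin\rho$, we choose a permitted $y^Q\ge v^*_Q$ with
\begin{equation}\label{eq:cap}
y^Q_j\le\underline z_j-\epsilon\qquad(j\in Q\cap M).
\end{equation}
In setting (a), take $y^Q=v^*_Q$. In setting (b), if $Q$ has a member outside $M$, give the surplus to that member. Otherwise strictness applies. Since $\underline z_Q-\epsilon\one\ge z_Q-c\one$, the vector $\underline z_Q-\epsilon\one$ is infeasible. Walk up to it from $v^*_Q\in V(Q)$, raising one coordinate by $\delta$ at a time. The last feasible point is $\delta$-efficient and satisfies \eqref{eq:cap}.

Reach the corresponding outcome by Claim~\ref{c:replay}. Then form each $S\in\rho$ that is not yet standing, with payoffs $\hat z_S$. These deals are available by \eqref{eq:low} and \eqref{eq:cap}. Every new $Q\notin\rho$ meets $M$, since otherwise $z_Q=0$ and $Q$ would block $z$. So all such $Q$ are dissolved, and the outcome on $R$ is $(\rho,\hat z)$. We have $\hat z_j+\epsilon>z_j$ for all $j\in R$, so no coalition inside $R$ blocks. No coalition meeting $D$ blocks either. This is an $\epsilon$-core outcome.

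It remains to pass from paths to the algorithm. From any state, finitely many failed negotiations bring all singles to aspiration zero, which yields an outcome. A successful negotiation followed by such failures carries out any available deal. Each of these rounds has conditional probability at least $\eta/|\E|$. There are finitely many states. Hence there are $t_0$ and $p>0$ such that, after any history, an $\epsilon$-core outcome is reached within $t_0$ rounds with probability at least $p$. Such outcomes are absorbing. The probability of not having reached one after $kt_0$ rounds is at most $(1-p)^k$, which tends to zero.
\end{pf}

\section{Application: Balanced Markets}\label{sec:bal}

\subsection{Scarf's Condition and Normal Families}

Suppose that $z\in\mathbb{R}_+^N$ and weights $\lambda_S\ge0$ satisfy $z_S\in V(S)$ whenever $\lambda_S>0$, and
\begin{equation}\label{eq:poly}
\sum_{S\in\E:\,j\in S}\lambda_S\le1\qquad(j\in N),
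\end{equation}
with equality whenever $z_j>0$. A market is \emph{balanced} if, for all such $z$ and $\lambda$, some outcome pays at least $z$. We use Scarf's theorem \cite{scarf}, applied to the game in which the grand coalition can obtain any outcome. It states that a balanced market with closed feasible sets has a core outcome.

A family $\E$ is \emph{normal} if the polytope defined by $\lambda\ge0$ and \eqref{eq:poly} has integral vertices. The pairs across a two-sided market form a normal family. So do the connected subsets of a tree \cite{low}, and so does any subfamily of a normal family.

Every market on a normal family is balanced \cite{kw,bgv}. Indeed, write $\lambda$ as a convex combination of integral vertices with positive coefficients. Any one of them is a set of disjoint coalitions of positive weight that covers every agent with $z_j>0$.

\begin{proposition}\label{prop:bal}\textit{In a regular market, the core is reachable by efficient blocks from every outcome in each of the following cases:
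\begin{enumerate}
\item every submarket is balanced;
\item every regular market on the same family $\E$ has a core outcome, which holds in particular when $\E$ is normal.
\end{enumerate}}
\end{proposition}
\begin{pf}
In the first case, Scarf's theorem gives hypothesis (i) of Theorem~\ref{thm:exact}. In the second, fix $R$ and replace $V(S)$ by the empty set for all $S\not\subseteq R$. This is a regular market on $\E$, and its core outcomes are those of the submarket on $R$. So (i) holds again.
\end{pf}

\subsection{Exchange Economies}

The exchange example of \cite{hs} has two commodities and allows trade only in pairs. Now let any group trade any finite number of commodities. Agent $j$ has a strictly positive endowment $\omega_j$ and a continuous, strictly increasing, strictly quasi-concave utility $u_j$. Put $\A_S(y)=1$ if $S$ can redistribute its endowments so that each member $j$ has utility at least $u_j(\omega_j)+y_j$.

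\begin{proposition}\textit{In such an economy, for all sufficiently small $\epsilon$, Algorithm~\ref{alg} with full support reaches an $\epsilon$-core outcome with probability one.}\end{proposition}
\begin{pf}
Each subeconomy has a competitive equilibrium \cite{ad}, and no coalition can improve on it. An agent who gains nothing in equilibrium keeps its endowment. Otherwise the midpoint of its bundle and its endowment would be affordable and better. The agents who gain therefore trade among themselves. Taking them as one coalition, if there are any, gives a core outcome with positive payoffs for matched agents. There are finitely many submarkets, so Theorem~\ref{thm:blind}(a) applies for some $c>0$.
\end{pf}

\section{Application to a Cognitive Radio Network with General Utilities}\label{sec:radio}

\subsection{System Model}

In \cite{hs}, a primary user trades airtime for the relaying help of one secondary user. We allow a primary user to form a cluster with several secondary users, possibly over several hops. The radios are the nodes of a tree of relay links. A cluster is a connected set containing exactly one primary user. It works in that user's band, so different clusters do not interfere. The clusters form a normal family.

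A cluster $S$ chooses airtime shares $\tau_j\ge0$ with $\sum_{j\in S}\tau_j\le1$. It also chooses a configuration $p$ of powers and routes from a compact set. Radio $j$ gains $u_{S,j}(\tau_j,p)$ relative to working alone. We assume that this function is continuous, strictly increasing in $\tau_j$, and at most zero when $\tau_j=0$. A vector $y\ge0$ is agreeable if some $(\tau,p)$ gives each member $j$ a gain of at least $y_j$.

\begin{proposition}\textit{From every outcome of this network, finitely many efficient blocks lead to a core outcome.}\end{proposition}
\begin{pf}
The feasible sets are closed and bounded by compactness. Suppose that $(\tau,p)$ achieves $y$, and that $0\le y'\le y$ with $y'_i<y_i$. Then $y_i>0$, so $\tau_i>0$. Dividing a small part of $\tau_i$ among the other members gives everyone strictly more than $y'$. The market is thus regular, and Proposition~\ref{prop:bal} applies.
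\end{pf}

No quasi-concavity is needed, and the dependence on power need not be monotone.

\subsection{Finite Menus}

Practical radios have finitely many power levels and time slots. Say that a market has \emph{finite menus with minimum gain $c$} if each $V(S)$ consists of the nonnegative vectors lying below one of finitely many vectors, all of whose coordinates are at least $c$. For these markets the step size need only be inversely proportional to $n$.

\begin{proposition}\label{prop:menu}\textit{Suppose that a market has finite menus with minimum gain $c>0$, and that every submarket has a core outcome, as it does when $\E$ is normal. If $\epsilon\le c/(2n+2)$, then Algorithm~\ref{alg} with full support reaches an $\epsilon$-core outcome with probability one.}\end{proposition}
\begin{pf}
A feasible vector stays feasible when its coordinates below $c$ are raised to $c$. In particular, every submarket has a $c$-positive core outcome. Work in setting (a), and take $x$, $R$, $(\rho,z)$ and $\hat z$ as in the proof of Theorem~\ref{thm:blind}. We make each agent of $R$ single at some time, using at most $2n$ deals that raise payoffs by exactly $\epsilon$.

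Let $H$ be the set of agents of $R$ who have not yet been single. If $H\ne\emptyset$, take a path from the current outcome up to the first deal $T$ that makes some $i\in H$ single. Let $P$ be the coalition that $i$ loses. Instead of following this path, form $P$ if the path formed it, and then form $T$, each with raises of exactly $\epsilon$.

Both deals are feasible. Payoffs on $H$ do not fall along the original path before $T$, so members of $H$ ask for no more than the original deals gave them. The other members have been single and have since made at most $2n$ deals, counting the present one. They ask for at most $2n\epsilon\le c$. Agent $i$ becomes single, so $H$ is empty after at most $n$ repetitions.

Payoffs on $R$ are now at most $2n\epsilon\le c-2\epsilon$. Form each $S\in\rho$ with payoffs $\hat z_S$, and conclude as in the proof of Theorem~\ref{thm:blind}.
\end{pf}

\section{Counterexamples}\label{sec:ex}

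\subsection{A Nonempty Core Is Not Enough}

Take five agents. Each pair $\{i,j\}\subset\{1,2,3\}$ is admissible, with constraint $y_i+y_j\le2$. The other admissible coalitions are $\{4,5\}$, with $y_4+2y_5\le2$, and $\{1,4,5\}$, with $y_1+2y_4+y_5\le3$. This market is regular. The coalitions $\{1,4,5\}$ and $\{2,3\}$ with payoffs $(1,1,1,0,2)$ form a core outcome.

Now let $\{4,5\}$ stand with payoffs $(2,0)$. This vector is efficient, and no other coalition can pay agent 4 as much. So $\{4,5\}$ never dissolves. Agents 1, 2 and 3 then receive at most 2 in total, and some pair of them always blocks. Thus Theorem~\ref{thm:exact}(i) fails if only the whole market is assumed to have a core, even when all frontiers are linear.

\subsection{Rigid Contracts Can Cycle on a Normal Family}

Let $F$ be the graph on $\mathbb{Z}_{15}$ whose edges are the pairs $\{i,i+1\}$ and the triangle $\{0,5,10\}$. Create one agent for each pair $(J,\succ)$ in which $J$ is a nonempty independent set of $F$, and $\succ$ is a linear order on $J$ with $i+2\succ i$ whenever both lie in $J$. Every $J$ has such an order, because the arcs $i\to i+2$ form a single cycle through all fifteen vertices.

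Let $S_i$ consist of the agents with $i\in J$, and let $\E=\{S_0,\dots,S_{14}\}$. Coalition $S_i$ has one contract. It pays $(J,\succ)$ the rank of $i$ in $J$, the worst rank being 1. The set $V(S_i)$ consists of the nonnegative vectors below this contract.

The graph $F$ is perfect, since it is a triangle with a hexagon glued along each edge. Its complement is therefore perfect \cite{lovasz}. For a perfect graph, nonnegativity and the clique inequalities define an integral polytope \cite{chvatal}. The clique inequalities of the complement are exactly \eqref{eq:poly}. So $\E$ is normal, and every submarket has a core outcome.

Two coalitions $S_i$ and $S_j$ are disjoint exactly when $i$ and $j$ are adjacent in $F$. Let $S_i$ and $S_{i+1}$ stand with their full contracts, and let $j\notin\{i,i+1\}$. For $S_j$ to block, each $h\in\{i,i+1\}$ must be adjacent to $j$ or satisfy $j=h+2$. Otherwise the agent with $J=\{h,j\}$ and $h\succ j$ would lose. The vertices $i$ and $i+1$ have no common neighbor, and $i+3$ is not adjacent to $i$. This leaves only $j=i+2$, and every member of $S_{i+2}$ does gain at least 1. Forming it leaves $S_{i+1}$ and $S_{i+2}$ standing, so efficient blocks cycle forever.

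Non-levelness therefore cannot be removed from Theorem~\ref{thm:exact} or Proposition~\ref{prop:bal}. The example also applies to Algorithm~\ref{alg} with $\epsilon\le1$, $1/\delta$ an integer, and a negotiation that pays the full contract whenever Line 4 allows it. From zero aspirations, the algorithm enters the cycle with positive probability and never leaves it. So convergence under an arbitrary division of gains, which holds for two-sided markets \cite{hs}, does not extend to all normal families.

\subsection{Zero Core Payoffs}

Take three agents, with $y_i+y_j\le2$ for each pair, and let the grand coalition obtain the nonnegative vectors below $(2,2,0)$. This vector is in the core, and every proper submarket also has a core outcome. Algorithm~\ref{alg} never forms the grand coalition, because agent 3 cannot gain $\epsilon$ in it. With pairs alone, there is no $\epsilon$-core outcome for $\epsilon\le1/3$. Positivity thus cannot simply be omitted from Theorem~\ref{thm:blind}.

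\section{Conclusion}\label{sec:conc}

We showed that in a regular NTU market, existence of the core in every submarket implies that efficient recontracting can reach it from any outcome. The argument uses no sides, no sums of payoffs and no convexity. With positive core payoffs, a small step and full-support negotiation, it also shows that a blind aspiration algorithm finds an $\epsilon$-core outcome with probability one. The results apply to regular markets on normal families, to exchange economies and to multi-hop relay clusters.

We have not obtained a useful bound on the convergence time, and our general bound on $m(n)$ is very large. It would be valuable to know whether polynomially many efficient blocks always suffice in Theorem~\ref{thm:exact}, and whether a polynomial $m(n)$ suffices for convex feasible sets.

\end{document}
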